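\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theo}{Theorem}
\newtheorem{corro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{sassump}{Assumption}

\title{Spot Covariance Estimation under Noise and Asynchronicity --\\
A Short Proof of the Stable Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the stable central limit
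theorem of \citet{spot} for the local method of moments estimator of the spot
covariance matrix. It covers stochastic volatility with leverage and jumps,
serially dependent non-Gaussian noise, non-synchronous sampling and estimated
weights, for the whole range of smoothness and bandwidth exponents. We freeze
the volatility once for the entire smoothing window and reduce the estimator to
a sum of independent variables. No martingale central limit theorem and no
earlier result on spectral estimators is used. The argument applies to every
spectral cut-off. It shows that the original statement needs (i) a normalizing
constant and (ii) a cut-off growing faster than $\log n$, while (iii) the
studentized theorem holds for any cut-off.
\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral methods make efficient use of noisy and non-synchronous price data,
but their limit theory is laborious. The stable central limit theorem for the
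local method of moments (LMM) estimator of the spot covariance matrix is an
example. It is the main result of \citet{spot}, henceforth BHMR, and its proof
takes about ten pages of their web appendix. In this paper, we deduce it from
the central limit theorem for independent summands.

Two lines of earlier work are relevant. The first concerns spectral estimation.
\citet{reiss} introduces the block-wise spectral statistics, and \citet{lmm}
construct the multivariate LMM and compute its asymptotic variance.
\citet{stable} prove stable limit theorems for integrated covariances by
combining the martingale theorem of \citet{jacod} with discrete Fourier
analysis. BHMR build on these papers, starting from a process whose volatility
is frozen anew on each block.\footnote{Our description of the original proof
rests on the article and on the table of contents and opening of its web
appendix. Statements are compared with the arXiv version.} \citet{bw} treat the
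univariate spot problem with price jumps and more general noise. We know of no
other proof of the multivariate theorem. The second line compares a spot
estimator with its counterpart under constant volatility. Without noise this is
standard, see \citet[Ch.~13]{jp} and \citet{fixedk}.

We carry the second approach over to the adaptive LMM. This is possible because
the rate in the theorem is slower than $n^{1/6}$, whereas drift, asynchronicity
and dependence between blocks cause errors of order at most $n^{-1/4}$, up to
logarithms. Undersmoothing makes the variation of the volatility over the
\emph{whole} window negligible too. The triangle inequality therefore suffices
for all these approximations. The proof has three steps. First, we write the
noise as a step function and approximate the spectral statistics by variables
that are exactly independent across blocks. Second, one inequality for partial
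sums controls both the pilot estimator and the estimated weights. Third, a
Taylor expansion of the characteristic function gives normality, and L\'evy's
upward theorem gives stability.

The individual devices are known. Summation by parts from sines to cosines and
the evaluation of the limiting variance go back to \citet{reiss} and
\citet{lmm}. Holding estimated weights fixed on a coarser grid is an idea of
\citet{stable}. Leaving gaps between blocks is classical \citep{hr}, and our
stability argument is of the type of \citet{renyi} and \citet{ae}. Our
contribution is the reduction that makes these devices sufficient.

Section~\ref{sec:est} states the model, the estimator and the theorem, and
explains the corrections that the original statement requires.
Section~\ref{sec:concl} concludes. The complete proof is in
Appendix~\ref{sec:proof}.

\section{Estimation of Spot Covariances}\label{sec:est}
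\subsection{Setup and Assumptions}

On a filtered probability space $(\Omega,\F,(\F_t),\P)$ with Brownian motion
$B$, consider the $d$-dimensional log-price
\[
X_t=X_0+\int_0^tb_u\,du+\int_0^t\sigma_u\,dB_u,\qquad
\Sigma_t=\sigma_t\sigma_t^\top,\qquad t\in[0,1].
\]
The data are $Y_i^{(p)}=X^{(p)}_{t_i^{(p)}}+\epsilon_i^{(p)}$ for
$0\le i\le n_p$ and $1\le p\le d$, with the noise defined on an extension of
this space. Let $n=\min_pn_p\to\infty$ and $n/n_p\to\nu_p\in(0,1]$. We fix the
point of estimation $s\in[0,1]$ and an exponent $\alpha\in(0,1]$, and write
$|\cdot|$ for Euclidean and Frobenius norms.

\begin{sassump}\label{drift}
The drift $b$ is progressively measurable with almost surely bounded paths.
\end{sassump}

\begin{sassump}\label{sigma}
The process $\sigma$ is adapted, and $\Sigma_t\ge\underline\Sigma$ for a fixed
positive definite matrix $\underline\Sigma$. Moreover,
$\sigma_t=f(\sigma_t^{(1)},\sigma_t^{(2)})$, where $f$ is continuously
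differentiable, $\sigma^{(2)}$ is $\alpha$-H\"older continuous, and
$\sigma^{(1)}$ is an It\^o semi-martingale with locally bounded
characteristics which is absent if $\alpha>1/2$.
\end{sassump}

\begin{sassump}\label{noise}
The $d$ sequences $(\epsilon_i^{(p)})_i$ are independent of each other and of
$\F$. They are centered and $R$-dependent with uniformly bounded sixth moments.
The autocovariances $\eta_v^{(p)}=\cov(\epsilon_i^{(p)},\epsilon_{i+v}^{(p)})$
do not depend on $i$, and $\eta_p=\sum_{|v|\le R}\eta_v^{(p)}>0$.
\end{sassump}

\begin{sassump}\label{times}
We have $t_i^{(p)}=F_p^{-1}(i/n_p)$ for increasing differentiable bijections
$F_p$ of $[0,1]$, where $F_p'$ lies in a fixed $\alpha$-H\"older ball and
$F_p'(s)>0$. The $F_p$ may be random if they are independent of signal and
noise. In that case we adjoin them to $\F_0$.
\end{sassump}

These are the assumptions of BHMR, except that they also require some
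smoothness of the drift and eight moments of the noise. As in \citet{stable},
independence of noise and signal refers to the $\sigma$-field $\F$ that carries
the signal. A constant mean of the noise would cancel in the returns.
Positivity of $F_p'(s)$ is needed for the noise level to be finite. That level
and its finite-sample square are
\[
H_s=\diag\Big(\frac{\eta_p\nu_p}{F_p'(s)}\Big)_p^{1/2},\qquad
D=\diag\Big(\frac{\eta_p\,n}{n_pF_p'(s)}\Big)_p\longrightarrow H_s^2 .
\]

\subsection{The Local Method of Moments Estimator}

Divide $[0,1]$ into blocks $[kh,(k+1)h)$ with $h^{-1}\in\mathbb N$. Set
$m=h\sqrt n$, $x_j=\pi j/m$ and
$\bar t_i^{(p)}=(t_{i-1}^{(p)}+t_i^{(p)})/2$. The spectral statistics
$S_{jk}\in\mathbb R^d$, $j\ge1$, have components
\[
S_{jk}^{(p)}=\sum_{i=1}^{n_p}\big(Y_i^{(p)}-Y_{i-1}^{(p)}\big)
\phi_{jk}\big(\bar t_i^{(p)}\big),\qquad
\phi_{jk}(t)=\sqrt{\tfrac2h}\,\sin\big(\pi j(t/h-k)\big)\1_{[kh,(k+1)h)}(t).
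\]
Let $\hat\eta_p$ be any estimator with
$\hat\eta_p-\eta_p=\mathcal O_\P(n^{-1/2})$; Appendix~\ref{sec:eta} verifies
this for an explicit one. The noise level on block $k$ is estimated by
\[
\hat D_k=\diag\Big(\frac{n\hat\eta_p}{h}\sum_{kh\le t_i^{(p)}\le(k+1)h}
\big(t_i^{(p)}-t_{i-1}^{(p)}\big)^2\Big)_p ,
\]
which is $n\hat{\mathbf H}_k^n$ in the notation of BHMR. For a cut-off $J$ and
a pair $\vartheta=(A,A')$ of positive definite matrices, define
\[
C_j(\vartheta)=A+x_j^2A',\qquad
V(\vartheta)=\Big(\sum_{j=1}^JC_j(\vartheta)^{-\otimes2}\Big)^{-1},\qquad
W_j(\vartheta)=V(\vartheta)\,C_j(\vartheta)^{-\otimes2},
\]
where $C^{-\otimes2}=C^{-1}\otimes C^{-1}$. The weights $W_j$, $j\le J$, sum to
the identity.

The window $\K(t)$ consists of the blocks $k$ with
$|k-\lfloor t/h\rfloor|\le K$ in the two-sided version, and of those with
$0\le\lfloor t/h\rfloor-k\le2K$ in the one-sided version. With $N=|\K(s)|$, the
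pilot and the final estimator are
\begin{align}
\hat\Sigma_t^{pre}&=\frac1{|\K(t)|\,J^{pre}}\sum_{k\in\K(t)}\sum_{j=1}^{J^{pre}}
\big(S_{jk}S_{jk}^\top-x_j^2\hat D_k\big),\nonumber\\
\vect(\hat\Sigma_s)&=\frac1N\sum_{k\in\K(s)}\sum_{j=1}^JW_j(\hat\theta_k)
\vect\big(S_{jk}S_{jk}^\top-x_j^2\hat D_k\big),\qquad
\hat\theta_k=(\hat\Sigma_{kh}^{pre},\hat D_k).\label{est}
\end{align}
The formula of BHMR can also be read as using $\hat\Sigma_s^{pre}$ on every
block. The proof covers both readings. If some $\hat\theta_k$ is not positive
definite, the estimator may be defined arbitrarily.

\subsection{Asymptotic Properties}

Let $\Z$ be the matrix with $\Z\vect(A)=\vect(A+A^\top)$, that is, the
covariance matrix of $\vect(ZZ^\top)$ for a standard normal vector $Z$. Write
$\Sigma_H^{1/2}=H(H^{-1}\Sigma H^{-1})^{1/2}H$.

\begin{theo}\label{thm}
Grant Assumptions~\ref{drift}--\ref{times}, with $s>0$ in the one-sided
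version. Let $h\sim\kappa_1n^{-1/2}\log n$ and
$K\sim\kappa_2n^\beta/\log n$ with $\kappa_1,\kappa_2>0$ and
$0<\beta<\alpha/(2\alpha+1)$, and let $J^{pre}=\mathcal O(\log n)$.
\begin{enumerate}
\item[(i)] For every sequence $J=J_n\ge1$, we have $\F$-stably, with a limit
independent of $\F$,
\[
\sqrt N\,V(\Sigma_s,D)^{-1/2}\vect\big(\hat\Sigma_s-\Sigma_s\big)
\longrightarrow\mathbf N(0,\Z).
\]
\item[(ii)] If $J_n/\log n\to\infty$, then $\F$-stably
\begin{equation}\label{clt}
n^{\beta/2}\vect\big(\hat\Sigma_s-\Sigma_s\big)\longrightarrow
\mathbf N\Big(0,\ \frac2\kappa\big(\Sigma\otimes\Sigma_H^{1/2}
+\Sigma_H^{1/2}\otimes\Sigma\big)_s\,\Z\Big).
\end{equation}
Here $\kappa=\lim Nm/n^\beta$ equals $2\kappa_1\kappa_2$, except for the
two-sided version at $s\in\{0,1\}$, where it equals $\kappa_1\kappa_2$.
\end{enumerate}
\end{theo}

\begin{corro}\label{cor}
Part (i) remains true if $V(\Sigma_s,D)$ is replaced by the estimator
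$\hat V=N^{-1}\sum_{k\in\K(s)}V(\hat\theta_k)$.
\end{corro}

Part (ii) is Theorem~1 of BHMR, and Corollary~\ref{cor} is their Corollary~1.
Apart from the cut-off, which we discuss below, our statements differ from
theirs in three respects.

First, BHMR omit the factor $1/\kappa$. The variance must depend on the length
of the window, and their formula is the case $\kappa=1$. Second, we correct
three slips of notation. The matrix $H(H^{-1}\Sigma H^{-1})^{1/2}H$ enters the
variance without a further square root, as in \citet[Theorem~3]{stable}. The
derivative of $F_p^{-1}$ in $H_s$ is taken at $F_p(s)$. The factor $1/2$ in the
Fisher information is left out of $\hat V$, as in \citet{lmm}, since $\Z$
already accounts for it. Third, the one-sided window at $s=0$ contains a single
block, so this case has to be excluded.

\subsection{Choice of the Cut-Off}

BHMR state their theorem for any $J_n\to\infty$. Part (i) determines what
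happens for all such sequences. If $J/m\to\tau\in[0,\infty]$, we shall see that
\begin{equation}\label{riemann}
\big(mV(\Sigma_s,D)\big)^{-1}\longrightarrow
\mathcal I_\tau=\frac1\pi\int_0^{\pi\tau}
\big(\Sigma_s+x^2H_s^2\big)^{-\otimes2}\,dx .
\end{equation}
For $\tau>0$, the limit in \eqref{clt} thus has covariance
$\kappa^{-1}\mathcal I_\tau^{-1}\Z$. For $\tau=0$, the left-hand side of
\eqref{clt} is not tight. As $\mathcal I_\tau$ is strictly increasing in
$\tau$, passing to subsequences shows that $J_n/\log n\to\infty$ is
\emph{necessary} for \eqref{clt}. The full cut-off $J=\lfloor nh\rfloor$
satisfies this condition. A cut-off proportional to $\log n$, which BHMR use in
practice, gives a larger variance. Confidence sets based on
Corollary~\ref{cor} remain valid in either case.

\section{Conclusions}\label{sec:concl}

At the precision of its central limit theorem, the adaptive LMM spot estimator
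is an average of conditionally independent block variables. This yields the
stable and the feasible limit theorem for any spectral cut-off. The proof relies
on undersmoothing, as does the theorem. We have not treated the extension to
endogenous noise that BHMR discuss separately from their theorem.

\appendix
\section{Proofs}\label{sec:proof}

Besides textbook facts on martingales and stable convergence, we use two moment
inequalities for $q\ge2$. The Burkholder--Davis--Gundy inequality states that
$\|\int g\,dB\|_q\le c_q\|(\int|g|^2dt)^{1/2}\|_q$. The Marcinkiewicz--Zygmund
inequality gives $\|\sum U_i\|_q\le c_q(\sum\|U_i\|_q^2)^{1/2}$ for independent
centered $U_i$.

\subsection{Preliminaries}

The condition on $\beta$ allows us to fix $\gamma$ with
$\beta/2<\gamma<\min\{\alpha(1/2-\beta),\,3\beta/4\}$. Put
\[
r=n^{-\gamma},\qquad\delta=(4K+2)h,\qquad a=(s-\delta)\vee0,\qquad
\mathcal W=[a,(s+\delta)\wedge1].
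\]
Since $\beta<1/3$, we have $\gamma<1/4$, and for some $c>0$,
\begin{equation}\label{rates}
\delta^\alpha+h^{1/2}+(nh)^{-1/2}+N^{-3/4}=o(r),\qquad
Nr^2=\mathcal O(n^{-c}).
\end{equation}
We only consider the $\mathcal O(N)$ blocks used by \eqref{est} and its pilots.
For large $n$, these blocks and the sampling intervals meeting them lie in
$\mathcal W$.

\paragraph{Truncation.}
Assumption~\ref{sigma} gives
$\sup_{\mathcal W}|\sigma_t-\sigma_a|=\mathcal O_\P(\delta^\alpha)$. Indeed, $f$
is locally Lipschitz. After stopping, $\sigma^{(1)}$ has on $\mathcal W$ a drift
of order $\delta$, a martingale part of order $\delta^{1/2}$ by Doob's
inequality, and a jump larger than one with probability $\mathcal O(\delta)$.
Hence, with probability tending to one,
\begin{equation}\label{trunc}
|b_t|\le\log n,\qquad|\sigma_t-\sigma_a|\le r\quad(t\in\mathcal W),\qquad
|\hat\eta_p-\eta_p|\le r .
\end{equation}
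Replace $b_t$, $\sigma_t$ and $\hat\eta_p$ by $0$, $\sigma_a$ and $\eta_p$
wherever the respective bound fails. This changes $\hat\Sigma_s$, $\hat V$ and
$\Sigma_s$ only on an event of vanishing probability, so we may assume that
\eqref{trunc} always holds.

\paragraph{Conditioning.}
Up to display \eqref{cf}, all expectations and norms $\|\cdot\|_q$ are
conditional on $\F_a$. We work on the event where $|\sigma_a|$ and all
$1/F_p'(s)$ are at most $M$. Its probability tends to one as $M\to\infty$,
uniformly in $n$. The observation times and $\theta=(\Sigma_a,D)$ are then
constants, and we write $C_j,V,W_j$ for the values at $\theta$. Logarithms will
not matter: $U\lesssim y$ and $U=\tO(y)$ mean $|U|\le c(\log n)^cy$ for large
$n$, where $c$ may depend on $M$, but not on $n$, $\omega$, the block or the
frequency.

By the mean value theorem, the spacings in $\mathcal W$ satisfy
\begin{equation}\label{spacing}
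t_i^{(p)}-t_{i-1}^{(p)}=\frac{1+\mathcal O(r)}{n_pF_p'(s)},
\qquad\text{whence}\qquad\hat D_k=D+\tO(r),
\end{equation}
because the spacings summed in $\hat D_k$ add up to $h+\mathcal O(1/n)$.

Let $\Theta$ be the compact convex set of pairs of symmetric matrices with
eigenvalues in $[c_0,1/c_0]$. We choose $c_0=c_0(M)>0$ so small that the
eigenvalues of $\Sigma_a$ and $D$ lie in $[2c_0,1/(2c_0)]$.

\begin{lem}\label{lem:w}
On $\Theta$, the norm and the Lipschitz constant of $W_j(\cdot)$ are
$\lesssim j^{-4}$. Those of $V(\cdot)$ and $V(\cdot)^{-1}$ are $\lesssim1$.
\end{lem}

\begin{proof}
We have $|C_j(\vartheta)^{-1}|\lesssim(1+x_j^2)^{-1}\lesssim j^{-2}$. The
identity $C^{-1}-\tilde C^{-1}=C^{-1}(\tilde C-C)\tilde C^{-1}$ gives the same
bound for the Lipschitz constant. So $C_j(\cdot)^{-\otimes2}$ obeys both bounds
with $j^{-4}$, and their sum $V(\cdot)^{-1}$ with $1$. Finally,
$V(\vartheta)\le C_1(\vartheta)^{\otimes2}$ is bounded, and the identity applies
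again.
\end{proof}

\subsection{Reduction to Independent Blocks}

The errors that the estimator averages are
$Q_{jk}=\vect(S_{jk}S_{jk}^\top-x_j^2\hat D_k-\Sigma_a)$.

\begin{lem}\label{lem:c}
There are centered vectors $\xi_{jk}$, which are functions of
$\F_a$-measurable variables, the noise and the increments of $B$ in
$\mathcal W$, such that the families $(\xi_{jk})_{j\ge1}$ are independent across
$k$ given $\F_a$, and for all $j,u\ge1$,
\[
\|\xi_{jk}\|_3\lesssim j^2,\qquad
\|Q_{jk}-\xi_{jk}\|_2\lesssim j^{5/2}r,\qquad
\cov(\xi_{jk},\xi_{uk})=\1_{\{j=u\}}C_j^{\otimes2}\Z+\tO\big((ju)^{5/2}r\big).
\]
\end{lem}

\begin{proof}
We drop the index $k$ and, on times and noise, the index $p$.

\emph{Construction.} Put $\bar t_0=0$, $\bar t_{n_p+1}=1$ and
$I_i=[\bar t_i,\bar t_{i+1})$, and let $e^{(p)}(t)=\sqrt n\,\epsilon_i$ on
$I_i$. Define $\psi_j$ like $\phi_j$, with the cosine in place of the sine. Both
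systems are orthonormal. The function $\phi_j$ is Lipschitz on $\mathbb R$,
vanishes at $0$ and $1$, and has derivative $\sqrt n\,x_j\psi_j$. Summation by
parts therefore gives the exact formula
\[
S_j^{(p)}=\int\phi_j^{(p)}dX^{(p)}-x_j\int\psi_j\,e^{(p)}dt,
\]
where $\phi_j^{(p)}=\phi_j(\bar t_i)$ on $(t_{i-1},t_i]$. Let
$\ell=(\log n)/n$. By \eqref{spacing} and $R$-dependence, the parts of $e$
before and after a gap of length $\ell$ in $\mathcal W$ are independent. Let
$\psi_j^\circ$ be the restriction of $\psi_j$ to the trimmed block
$[kh+\ell,(k+1)h-\ell]$, and set
\[
T_j=\sigma_a\int\phi_j\,dB-x_j\int\psi_j^\circ\,e\,dt,\qquad
\xi_j=\vect\big(T_jT_j^\top-\E[T_jT_j^\top]\big).
\]
These variables are independent across blocks. Marcinkiewicz--Zygmund on each
residue class of $i$ modulo $R+1$, followed by Cauchy--Schwarz, yields
\[
\Big\|\int\psi_j^\circ e^{(p)}dt\Big\|_6^2\lesssim
n\sum_i\Big(\int_{I_i}\psi_j^\circ dt\Big)^2\lesssim1 .
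\]
Thus $\|T_j\|_6\lesssim j$, which is the first claim.

\emph{Approximation.} By Minkowski's inequality, the cost of trimming is
\begin{equation}\label{trim}
\Big\|\int(\psi_j-\psi_j^\circ)\,e\,dt\Big\|_4\lesssim
\ell\,h^{-1/2}\sqrt n\lesssim r .
\end{equation}
The function $\phi_j^{(p)}$ is bounded by $\sqrt{2/h}$, is supported on an
interval of length $\mathcal O(h)$, and differs from $\phi_j$ by
$\tO(jh^{-3/2}/n)$. In $\int\phi_j^{(p)}dX^{(p)}$ we drop the drift, replace
$\sigma_t$ by $\sigma_a$, and replace $\phi_j^{(p)}$ by $\phi_j$. By
\eqref{trunc} and Burkholder--Davis--Gundy, the three errors have $L^4$-norms
$\lesssim h^{1/2}$, $r$ and $j/(nh)$. Hence $\|S_j-T_j\|_4\lesssim jr$, and
\begin{equation}\label{approx}
\|S_jS_j^\top-T_jT_j^\top\|_2\lesssim j^2r .
\end{equation}

\emph{Second moments.} Let $t\in I_i$ lie in the trimmed block. The function
$\rho(t')=\cov(e^{(p)}(t),e^{(p)}(t'))$ is $\mathcal O(n)$ and vanishes for
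$|t'-t|>\ell$. By \eqref{spacing}, its integral is
$n\sum_{|v|\le R}\eta_v^{(p)}|I_{i+v}|=D_{pp}+\mathcal O(r)$. For
$|t'-t|\le\ell$,
\[
|\psi_u(t')-\psi_u(t)|\lesssim h^{-1/2}\min\{1,u/(nh)\}
\le h^{-1/2}\big(u/(nh)\big)^{1/2}\lesssim h^{-1/2}u^{1/2}r .
\]
So $\int\rho\,\psi_u\,dt'=D_{pp}\psi_u(t)+\tO(h^{-1/2}u^{1/2}r)$. Integrate
against $\psi_j^\circ(t)$, and use \eqref{trim} and
$\int\psi_j^\circ\psi_u\,dt=\1_{\{j=u\}}+\mathcal O(\ell/h)$. This gives
\[
\cov\Big(\int\psi_j^\circ e^{(p)}dt,\int\psi_u^\circ e^{(p)}dt\Big)
=\1_{\{j=u\}}D_{pp}+\tO(u^{1/2}r).
\]
Since $B$ and the noise components are independent,
\begin{equation}\label{gamma}
\Gamma_{ju}=\E[T_jT_u^\top]=\1_{\{j=u\}}C_j+\tO(ju^{3/2}r).
\end{equation}
The second claim follows from \eqref{spacing}, \eqref{approx} and
\eqref{gamma}.

\emph{Fourth moments.} By the definition of cumulants, $\cov(\xi_j,\xi_u)$
equals $\Gamma_{ju}^{\otimes2}\Z$ plus a matrix of joint fourth cumulants of the
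entries of $T_j,T_j,T_u,T_u$. The Gaussian part of $T$ does not contribute to
these. A joint cumulant of entries of $e$ at four times is $\mathcal O(n^2)$,
and it vanishes unless the times lie within $3\ell$ of each other. By
multilinearity, the cumulant matrix is therefore
$\lesssim x_j^2x_u^2\cdot h^{-2}\cdot n^2\cdot h\ell^3\lesssim(ju)^2/(nh)$. The
third claim now follows from \eqref{gamma} and $|\Gamma_{ju}|\lesssim ju$.
\end{proof}

\subsection{Estimated Weights}

\begin{lem}\label{lem:a}
We have $\max_{k\in\K(s)}|\hat\theta_k-\theta|=\mathcal O_\P(n^{-c})$ for some
$c>0$. On the event that all $\hat\theta_k$ lie in $\Theta$,
\[
\vect(\hat\Sigma_s-\Sigma_s)=\frac1N\sum_{k\in\K(s)}\sum_{j=1}^JW_j\xi_{jk}
+\mathcal R_n,\qquad\text{where}\quad\|\mathcal R_n\|_1\lesssim r .
\]
\end{lem}

\begin{proof}
For every set $G$ of blocks, Lemma~\ref{lem:c} and $|G|r^2\lesssim1$ give
\begin{equation}\label{key}
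\Big\|\sum_{k\in G}Q_{jk}\Big\|_2\lesssim j^2|G|^{1/2}+j^{5/2}|G|\,r
\lesssim j^{5/2}|G|^{1/2}.
\end{equation}
Split $\K(s)$ into $\mathcal O(\sqrt N)$ groups of at most $\sqrt N$
consecutive blocks, and let $k^*$ be the first block in the group of $k$. The
vector $\vect(\hat\Sigma_{kh}^{pre}-\Sigma_a)$ is the average of the $Q_{jl}$
over $j\le J^{pre}\lesssim1$ and $l\in\K(kh)$. The windows $\K(kh)$ and
$\K(k^*h)$ have between $K$ and $2K+1$ elements and differ in
$\mathcal O(\sqrt N)$ blocks. Their reciprocal sizes thus differ by
$\mathcal O(N^{-3/2})$. From \eqref{key} and \eqref{spacing} we obtain
\begin{equation}\label{pilot}
\|\hat\theta_k-\theta\|_2\lesssim N^{-1/2},\qquad
\|\hat\theta_k-\hat\theta_{k^*}\|_2\lesssim
N^{-1}N^{1/4}+N^{-3/2}N^{1/2}+r\lesssim r .
\end{equation}
These bounds also hold if $\hat\Sigma_s^{pre}$ is used on every block. Sum the
square of the first bound over the groups and that of the second over the
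blocks. This shows
$\E\max_k|\hat\theta_k-\theta|^2\lesssim N^{-1/2}+Nr^2$, and the first claim
follows from \eqref{rates}.

Let $\hat W_{jk}$ be the value of $W_j(\cdot)$ at the point of $\Theta$ nearest
to $\hat\theta_k$. Projection onto $\Theta$ is $1$-Lipschitz, so by
Lemma~\ref{lem:w} the bounds \eqref{pilot} carry over to the weights with a
factor $j^{-4}$. As the weights sum to the identity, we have
$\vect(\hat\Sigma_s-\Sigma_a)=N^{-1}\sum_{k,j}\hat W_{jk}Q_{jk}$ on the stated
event. Write
\[
\hat W_{jk}Q_{jk}-W_j\xi_{jk}=W_j(Q_{jk}-\xi_{jk})
+(\hat W_{jk}-\hat W_{jk^*})Q_{jk}+(\hat W_{jk^*}-W_j)Q_{jk}.
\]
The first two terms on the right have $L^1$-norm $\lesssim j^{-3/2}r$, by
Lemma~\ref{lem:c} and Cauchy--Schwarz. In the third, the matrix factor is
constant on each group. By Cauchy--Schwarz and \eqref{key}, the average of this
term over $k$ has $L^1$-norm
\[
\lesssim N^{-1}\cdot N^{1/2}\cdot j^{-4}N^{-1/2}\cdot j^{5/2}N^{1/4}
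=j^{-3/2}N^{-3/4}\lesssim j^{-3/2}r .
\]
It remains to sum over $j$ and to note that
$|\Sigma_s-\Sigma_a|\lesssim r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm} and Corollary~\ref{cor}}

By Lemmas~\ref{lem:w} and~\ref{lem:a} and \eqref{rates},
\begin{equation}\label{red}
\sqrt N\,V^{-1/2}\vect(\hat\Sigma_s-\Sigma_s)=Z_n+o_\P(1),\qquad
Z_n=\frac1{\sqrt N}\sum_{k\in\K(s)}\zeta_k,\quad
\zeta_k=V^{-1/2}\sum_{j=1}^JW_j\xi_{jk}.
\end{equation}

\paragraph{Normality.}
Given $\F_a$, the $\zeta_k$ are independent and centered, with
$\|\zeta_k\|_3\lesssim\sum_jj^{-2}\lesssim1$. The matrix $\Z$ commutes with
every $C^{\otimes2}$, hence with $V$ and its powers. As
$W_j=VC_j^{-\otimes2}$ and $\sum_{j,u}(ju)^{-3/2}<\infty$, Lemma~\ref{lem:c}
gives
\[
\cov(\zeta_k)=V^{1/2}\Z\sum_{j=1}^JC_j^{-\otimes2}\,V^{1/2}+\tO(r)=\Z+\tO(r).
\]
For fixed $z\in\mathbb R^{d^2}$, Taylor's formula yields
$\E\exp(\mathrm iz^\top\zeta_k/\sqrt N)
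=1-z^\top\Z z/(2N)+\tO(r/N+N^{-3/2})$. Take the product over $k$ and recall
that $M$ is arbitrary. Returning to unconditional notation, we have shown
\begin{equation}\label{cf}
\E\big[e^{\mathrm iz^\top Z_n}\,\big|\,\F_a\big]\longrightarrow
e^{-z^\top\Z z/2}\quad\text{in probability.}
\end{equation}

\paragraph{Stability.}
For $y>0$, let $\mathcal G_y$ be generated by $\F_{(s-y)\vee0}$ and the
increments of $B$ after time $s+y$. These $\sigma$-fields increase as
$y\downarrow0$. Their limit $\mathcal G$ contains $\sigma(B)$, because $B$ is
continuous. So $Z_n$ is a function of $\mathcal G$-measurable variables and the
noise. For bounded $\F$-measurable $\Xi$, independence of the noise from $\F$
and L\'evy's upward theorem give
\[
\E\big[\Xi\,e^{\mathrm iz^\top Z_n}\big]
=\E\big[\E[\Xi|\mathcal G]\,e^{\mathrm iz^\top Z_n}\big]
=\E\big[\E[\Xi|\mathcal G_\delta]\,e^{\mathrm iz^\top Z_n}\big]+o(1).
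\]
The noise and the increments of $B$ in $\mathcal W$ are jointly independent of
$\mathcal G_\delta\supset\F_a$. Thus \eqref{cf} also holds given
$\mathcal G_\delta$, and the last display converges to
$\E[\Xi]\,e^{-z^\top\Z z/2}$. This means that $Z_n\to\mathbf N(0,\Z)$ stably,
with a limit independent of $\F$.

\paragraph{Normalization.}
Let $\tilde V$ be $V(\Sigma_s,D)$ or $\hat V$. By Lemmas~\ref{lem:w}
and~\ref{lem:a}, $\tilde V-V=\mathcal O_\P(n^{-c})$ for some $c>0$, while
$|V|+|V^{-1}|\lesssim1$. On symmetric matrices with eigenvalues at least
$\lambda>0$, the map $A\mapsto A^{-1/2}$ has Lipschitz constant at most
$\lambda^{-3/2}$. Hence $\tilde V^{-1/2}V^{1/2}$ tends to the identity in
probability. With \eqref{red}, this proves part (i) and Corollary~\ref{cor}.

\paragraph{The limiting variance.}
The left-hand side of \eqref{riemann} is the Riemann sum
$m^{-1}\sum_{j\le J}(\Sigma_s+x_j^2D)^{-\otimes2}$ with mesh $\pi/m\to0$. For
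each $\omega$, its terms are bounded by a multiple of $(1+x_j^2)^{-2}$, so
\eqref{riemann} holds by dominated convergence. To evaluate
$\mathcal I_\infty$, write $H_s^{-1}\Sigma_sH_s^{-1}=O\Lambda^2O^\top$ with $O$
orthogonal and $\Lambda$ positive diagonal, and put $P=H_sO$. Then
$\Sigma_s+x^2H_s^2=P(\Lambda^2+x^2\,\mathrm{Id})P^\top$. Since
\[
\frac1\pi\int_0^\infty\frac{dx}{(\lambda^2+x^2)(\mu^2+x^2)}
=\frac1{2(\lambda^2\mu+\lambda\mu^2)}\qquad(\lambda,\mu>0),
\]
we find
\[
\mathcal I_\infty^{-1}
=2P^{\otimes2}(\Lambda^2\otimes\Lambda+\Lambda\otimes\Lambda^2)
(P^\top)^{\otimes2}
=2\big(\Sigma\otimes\Sigma_H^{1/2}+\Sigma_H^{1/2}\otimes\Sigma\big)_s .
\]
This matrix is $\F$-measurable and commutes with $\Z$. Multiplying the
statistic in (i) by
$(n^\beta/(Nm))^{1/2}\,(mV(\Sigma_s,D))^{1/2}\to
\kappa^{-1/2}\mathcal I_\infty^{-1/2}$ gives (ii).\qed

\subsection{Estimation of the Long-Run Noise Variance}\label{sec:eta}

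Fix $p$, write $\Delta_i$ for increments, and let
$\hat g_v=n_p^{-1}\sum_{i=1}^{n_p-v}\Delta_iY\,\Delta_{i+v}Y$. We have
$\sum_i(\Delta_iX)^2=\mathcal O_\P(1)$ and
$\sum_i(\Delta_i\epsilon)^2=\mathcal O_\P(n)$. By Cauchy--Schwarz, the terms of
$\hat g_v$ involving $X$ are $\mathcal O_\P(n^{-1/2})$. The products
$\Delta_i\epsilon\,\Delta_{i+v}\epsilon$ are finitely dependent, with bounded
variance and mean $g_v=2\eta_v^{(p)}-\eta_{v-1}^{(p)}-\eta_{v+1}^{(p)}$. Thus
$\hat g_v=g_v+\mathcal O_\P(n^{-1/2})$. Summation by parts gives
$\sum_{v=1}^{R+1}v^2g_v=-\eta_p$, so
$\hat\eta_p=-\sum_{v=1}^{R+1}v^2\hat g_v$ has the required rate.

\begin{thebibliography}{99}

\bibitem[Aldous and Eagleson(1978)]{ae}
Aldous, D.~J. and G.~K. Eagleson (1978). On mixing and stability of limit
theorems. \emph{Annals of Probability} 6, 325--331.

\bibitem[Altmeyer and Bibinger(2015)]{stable}
Altmeyer, R. and M. Bibinger (2015). Functional stable limit theorems for
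quasi-efficient spectral covolatility estimators. \emph{Stochastic Processes
and their Applications} 125, 4556--4600. arXiv:1401.2272.

\bibitem[Bibinger et~al.(2014)]{lmm}
Bibinger, M., N. Hautsch, P. Malec and M. Rei\ss{} (2014). Estimating the
quadratic covariation matrix from noisy observations: Local method of moments
and efficiency. \emph{Annals of Statistics} 42, 1312--1346.

\bibitem[Bibinger et~al.(2017)]{spot}
Bibinger, M., N. Hautsch, P. Malec and M. Rei\ss{} (2017). Estimating the spot
covariation of asset prices -- statistical theory and empirical evidence.
arXiv:1707.02419, with web appendix (June 2017). Published in \emph{Journal of
Business \& Economic Statistics} 37 (2019), 419--435.

\bibitem[Bibinger and Winkelmann(2018)]{bw}
Bibinger, M. and L. Winkelmann (2018). Common price and volatility jumps in
noisy high-frequency data. \emph{Electronic Journal of Statistics} 12,
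2018--2073. arXiv:1407.4376.

\bibitem[Bollerslev et~al.(2021)]{fixedk}
Bollerslev, T., J. Li and Z. Liao (2021). Fixed-$k$ inference for volatility.
\emph{Quantitative Economics} 12, 1053--1084.

\bibitem[Hoeffding and Robbins(1948)]{hr}
Hoeffding, W. and H. Robbins (1948). The central limit theorem for dependent
random variables. \emph{Duke Mathematical Journal} 15, 773--780.

\bibitem[Jacod(1997)]{jacod}
Jacod, J. (1997). On continuous conditional Gaussian martingales and stable
convergence in law. \emph{S\'eminaire de Probabilit\'es} XXXI, 232--246.

\bibitem[Jacod and Protter(2012)]{jp}
Jacod, J. and P. Protter (2012). \emph{Discretization of Processes}. Springer.

\bibitem[Rei\ss{}(2011)]{reiss}
Rei\ss{}, M. (2011). Asymptotic equivalence for inference on the volatility
from noisy observations. \emph{Annals of Statistics} 39, 772--802.

\bibitem[R\'enyi(1958)]{renyi}
R\'enyi, A. (1958). On mixing sequences of sets. \emph{Acta Mathematica
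Academiae Scientiarum Hungaricae} 9, 215--228.

\end{thebibliography}
\end{document}
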